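# Dynamic Pricing and Learning with Discounting: Exact Regret Constants and When to Explore Up Front

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng, Dawande, Janakiraman and Qi (2024) bound the discounted regret in the pricing models of Broder and Rusmevichientong (2012) [BR] and Keskin and Zeevi (2014) [KZ]. With discount factor $\rho$, horizon $T$, and $N=\sum_{t\le T}\rho^{t-1}$, they obtain the order $\sqrt N$, up to a logarithm in KZ. We show that the minimax regret divided by $\sqrt N$ converges, and we identify the limit. The result holds for regular problem classes in BR and for any number of products with dependent demands in KZ. The limit is an explicit function of the demand model times the normalized value of a Gaussian control problem. That value equals 1, and exploring up front and then committing to a price is asymptotically optimal, if and only if $\lim\rho^T$ is at least an explicit threshold. In KZ the threshold is 1, so any nonvanishing discounting makes early commitment strictly suboptimal. For one product with Gaussian shocks and an infinite horizon, the minimax regret is asymptotic to $\kappa\sigma\bar\varphi/\sqrt{1-\rho}$. Here $\sigma$ is the standard deviation of the shocks, $\bar\varphi$ is the largest possible optimal price, and $\kappa\in(0.926,0.961)$ is a universal constant.

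**Keywords:** *dynamic pricing, learning, discounting, minimax regret, dual control*

## 1 Introduction

A seller of a slow-moving product may need years to learn its demand curve. Interest matters over such a span, because a price experiment is paid for today and yields its return later. Feng et al. (2024) [henceforth, FDJQ] study this effect in the choice model of BR and the linear model of KZ. Define the effective horizon
$$N=\sum_{t=1}^T\rho^{t-1}.$$
In the limits that FDJQ consider, they find regret $\Theta(\sqrt N)$ in the first model, and regret between $\Omega(\sqrt N)$ and $\mathcal O(\sqrt N\log N)$ in the second.

Their upper bounds hold both for policies that explore only at the start and for policies that explore throughout. The rates therefore do not tell the seller when to experiment. We answer that question by determining the leading constant.

### 1.1 Summary of Contributions

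We consider any sequence of pairs $(T,\rho)$ such that
$$N\to\infty,\qquad \rho^T\to\rho_0\in[0,1].\tag{1}$$
Either $T=\infty$ or $\rho=1$ is allowed, provided $N$ is finite. The three regimes in FDJQ correspond to $\rho_0=0$, $\rho_0=1$, and $0<\rho_0<1$.

Let $\Delta^\pi_\theta$ be the discounted regret of policy $\pi$ under the parameter $\theta\in\Theta$. Our main result is
$$\inf_\pi\sup_{\theta\in\Theta}\Delta_\theta^\pi=\Big(\max_{\theta\in\Theta}C^*(\theta)+o(1)\Big)\sqrt N,\qquad C^*(\theta)=n\,s(\theta)\sqrt{c(\theta)}\;\kappa_n\big(\rho_0,c(\theta)\big).\tag{2}$$
Here $n$ is the number of products, and $s(\theta)$ is the standard deviation of one period's revenue at the optimal price. The number $c(\theta)\in(0,1]$ is the cost of information at the best test prices, relative to its cost near the optimal price. The function $\kappa_n$ is the same for all demand models.

In Section 2, we prove (2) in the model of BR (Theorems 1 and 2). In Section 3, we prove it in the multiproduct model of KZ, where $c=1$ (Theorems 3 and 4). This closes the logarithmic gap in Theorems 4–6 of FDJQ. For linear demand, it also answers their question about products with dependent demands.

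In Section 4, we show that $\sqrt\pi/2\le\kappa_n\le1$, and that $\kappa_n(\rho_0,c)=1$ exactly when $\rho_0\ge c$ (Theorem 5). The same condition characterizes the optimality of explore-then-commit policies (Proposition 1).

Three limitations should be noted. For $\rho_0<c$, we characterize and bound $\kappa_n$ but have no closed form. In BR, we need regularity beyond that assumed by FDJQ; it holds for the usual two-parameter families but excludes one-parameter classes. In KZ, the lower bound is for Gaussian shocks, although the upper bound is not restricted to them.

### 1.2 Technical Highlights

An experiment conducted in mid-horizon changes the estimate of the optimal price, and hence the price charged. Comparing revenue before and after this change is a second experiment, and it is free. Its value is of order $\sqrt N$, so it affects the leading constant. In our normalization, delaying one unit of information by a short time $\tau$ costs $c\rho_0\tau$ net of interest, while the free experiment returns $c^2\tau$. This explains the threshold $\rho_0=c$.

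To capture this feedback, we convert an arbitrary pricing policy into a strategy for a Gaussian control problem. For binary purchases, the conversion generates each customer's decision from the exit side of a Brownian motion, as in Skorokhod's embedding. Conversely, we implement nearly optimal strategies for the control problem with actual prices. The two constructions give matching bounds without requiring a solution of the control problem.

### 1.3 Literature Review

The undiscounted rates are due to BR and KZ; see also den Boer and Zwart (2014). FDJQ is the closest work on discounted regret. Chai et al. (2024) use a pilot phase followed by localized exploration and commitment, and the opening of our policy follows that pattern.

The closest work on leading constants is undiscounted. Colin et al. (2022) show that, in an approximate model of adaptive control, it is optimal to explore immediately or not at all. Gradina (2026) proves a sharp local minimax constant, attained by explore-then-commit, in a scalar model where only injected random probes are informative. Our case $\rho_0=1$ and our Proposition 1 are analogous to that result, and the proposition uses the same van Trees argument. The free experiment described above is absent from that model. Jia (2026) derives an exact local decision problem for a different class of control tasks. Garivier et al. (2016) show that explore-then-commit is suboptimal for two-armed bandits.

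Gaussian limits of adaptive experiments are developed by Hirano and Porter (2023), Che and Namkoong (2023), Kuang and Wager (2024), and Adusumilli (2025). We borrow this viewpoint, including the representation of posterior means by independent innovations. Our limit is a dual control problem in the tradition of Prescott (1972). The formula for $c(\theta)$ is a cost-weighted form of the design duality of Elfving (1952). To our knowledge, neither the discounted limit (2) nor the threshold has appeared before.

## 2 Exact Discounted Regret in the Model in BR (2012)

We use common notation for both models. Prices lie in a compact box $\mathcal P\subset\mathbb R^n_+$. The parameter set $\Theta$ is compact and convex with nonempty interior. Mean demand is $d(p;\theta)$, and the mean revenue $r(p;\theta)=p\cdot d(p;\theta)$ is maximized at $\varphi(\theta)$. Put
$$\ell(p;\theta)=r(\varphi(\theta);\theta)-r(p;\theta),\qquad S(\theta)=-\tfrac12\nabla_p^2r(\varphi(\theta);\theta).$$
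Policies are non-anticipating, may randomize, and may depend on $(T,\rho)$. The regret is
$$\Delta^\pi_\theta=\mathbb E\sum_{t=1}^T\rho^{t-1}\ell(p_t;\theta).$$

In BR, $n=1$, and each period's customer buys with probability $d(p_t;\theta)$. Write $g=\nabla_\theta d$ and $\sigma=\sqrt{d(1-d)}$, so that $s(\theta)=\varphi(\theta)\sigma(\varphi(\theta);\theta)$.

**Assumption 1.**

(a) *The function $d$ is $C^3$ on a neighborhood of $\mathcal P\times\Theta$, and $0<d<1$.*

(b) *The maximizer $\varphi(\theta)$ is unique and interior, and $S(\theta)>0$.*

(c) *For some finite set of exploration prices $\bar p_i$, the map $\theta\mapsto(d(\bar p_i;\theta))_i$ is injective with injective derivative on $\Theta$.*

(d) *The vectors $g$ and $\partial_pg$ are linearly independent at $(\varphi(\theta);\theta)$.*

Part (c) is the identifiability assumption of BR. Part (d) says that the level and the slope of demand at the optimal price are separately unknown. It holds whenever $d=F(\theta_1+\theta_2p)$ with $F'\ne0$, and so for linear, logit and exponential demand. More than two parameters are allowed.

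Define
$$\Psi(\theta)=\max\Big\{\nabla\varphi(\theta)\cdot\zeta:\ |g(p;\theta)\cdot\zeta|\le\sigma(p;\theta)\sqrt{\ell(p;\theta)}\ \text{ for all }p\in\mathcal P\Big\},\qquad c(\theta)=\frac{4S(\theta)\Psi(\theta)^2}{s(\theta)^2}.\tag{3}$$
Lemma A.3 shows that $c$ is continuous with values in $(0,1]$.

**The limit problem.** Measure time in units of $N$ periods. Let $q=1-\rho_0$ and
$$w(t)=e^{-qt}\,\mathbf 1\{t<L\},\qquad W(t)=\int_t^\infty w,$$
where $L\in[1,\infty]$ is determined by $W(0)=1$.

Fix $n\ge1$ and $c\in(0,1]$. A *strategy* specifies deterministic times $0=t_0<\dots<t_K<t_{K+1}=\infty$, with $K\ge0$, and a deterministic $n\times n$ matrix $J_0\succ0$. A hidden vector $h\sim\mathcal N(0,J_0^{-1})$ is then drawn.

For stage $k$, the interval $(t_{k-1},t_k]$ of length $\delta_k$, the strategy chooses a vector $\mu_k$ and a matrix $G_k\succeq0$. It may use earlier observations and independent randomization. We require $\mathbb E(|\mu_k|^2+\operatorname{tr}G_k)<\infty$ and $G_{K+1}=0$. At the end of stage $k\le K$, it observes $X_k$ and $Y_k-Y_1$, where
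$$X_k=(\delta_kG_k)^{1/2}h+Z_k',\qquad Y_k=h\cdot\mu_k+\delta_k^{-1/2}Z_k,\tag{4}$$
and the $Z_k,Z_k'$ are independent standard normals. Writing $\mu(t)=\mu_k$ and $G(t)=G_k$ on stage $k$, the cost of the strategy is
$$c\operatorname{tr}J_0+\mathbb E\int_0^\infty w(t)\big(c\operatorname{tr}G(t)+|\mu(t)-h|^2\big)\,dt.\tag{5}$$

Thus $h$ is the rescaled optimal price, $\mu$ is the rescaled posted price, and $J_0$ and $G$ are information bought at unit cost $c$. Only differences of the $Y_k$ are observed because the level of revenue is unknown.

Let $v_n(\rho_0,c)$ be the infimum of (5), and set
$$\kappa_n(\rho_0,c)=\frac{v_n(\rho_0,c)}{2n\sqrt c},\qquad\text{so that}\qquad C^*(\theta)=\tfrac12s(\theta)\,v_n(\rho_0,c(\theta)).$$
Raising $c$ to $c'$ multiplies any cost by a factor in $[1,c'/c]$. Hence $v_n$ is continuous in $c$, and $C^*$ is continuous.

### 2.1 Lower Bound on the Regret

**Theorem 1.** *Suppose that Assumption 1 and (1) hold. Let $\mathcal U\subset\Theta$ be a neighborhood of an interior point $\theta_0$. Every sequence of policies satisfies*
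$$\liminf\ N^{-1/2}\sup_{\theta\in\mathcal U}\Delta_\theta^\pi\ \ge\ C^*(\theta_0).$$

### 2.2 A Learning Algorithm That Attains the Constant

Call a strategy *regular* if all $\mu_k$, and $G_k$ and $G_k^{-1}$ for $k\le K$, are bounded continuous functions of the earlier observations. Fix $\varepsilon>0$. By Lemma A.1 and continuity in $c$, there is a finite list of regular strategies that contains, for each $c\in c(\Theta)$, one of cost at most $(1+\varepsilon)v_n(\rho_0,c)$.

Our policy $\hat\pi$ uses a subroutine $\mathrm{Probe}(A)$, specified in Appendix A.3. It spends $\mathcal O(N^{2/3})$ periods and returns an estimate of $\varphi(\theta)$ with rescaled precision $A$.

- **Pilot Phase:** Post each exploration price $\lceil N^{1/3}\rceil$ times. Let $\hat\theta\in\Theta$ be a least-squares fit to the average demands. Put $\hat p=\varphi(\hat\theta)$, $\hat S=S(\hat\theta)$, $\hat s=s(\hat\theta)$, and $\hat\Lambda=(\hat s/2)^{1/2}N^{-1/4}\hat S^{-1/2}$. Select the listed strategy that is cheapest at $c(\hat\theta)$.

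- **Anchoring Phase:** Run $\mathrm{Probe}(J_0)$. Project its output onto a fixed compact convex subset of $\operatorname{int}\mathcal P$ whose interior contains $\varphi(\Theta)$. Call the result $p^\circ$.

- **Stages $k=1,\dots,K$:** Post $p^\circ+\hat\Lambda\mu_k$ for $\lceil\delta_kN\rceil$ periods, and let $\bar r_k$ be the average revenue. Then run $\mathrm{Probe}(\delta_kG_k)$, with output $\check p_k$. Report $X_k$ and $Y_k-Y_1$ to the strategy, where
$$X_k=(\delta_kG_k)^{1/2}\hat\Lambda^{-1}(\check p_k-p^\circ),\qquad Y_k=\sqrt N\,\bar r_k/\hat s+|\mu_k|^2/2.$$

- **Final Phase:** Post $p^\circ+\hat\Lambda\mu_{K+1}$.

The policy ends at period $T$. If an instruction is undefined or infeasible, it posts any feasible price.

**Theorem 2.** *Suppose that Assumption 1 and (1) hold. If $\varepsilon\to0$ sufficiently slowly, then*
$$\limsup\ \sup_{\theta\in\Theta}\Big(N^{-1/2}\Delta^{\hat\pi}_\theta-C^*(\theta)\Big)\le0.$$

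Interior points are dense in $\Theta$, so Theorems 1 and 2 give (2). They also show that one policy is locally minimax at every parameter.

### 2.3 A Numerical Illustration

For linear demand $d=\theta_1-\theta_2p$, formula (3) reduces to
$$c(\theta)=\min_{p\in\mathcal P}\ \sigma^2(p;\theta)\big/\sigma^2(\varphi(\theta);\theta).$$
One test instance in FDJQ has $\theta=(1.2,0.5)$ and $\mathcal P=[0.75,1.83]$. There $c=77/128\approx0.60$ and $s\sqrt c\approx0.456$. By the results of Section 4, the local minimax constant is $s\sqrt c$ whenever $\rho_0\ge77/128$. Under heavier discounting it is strictly smaller, and no explore-then-commit policy attains it.

## 3 Exact Discounted Regret in the Model in KZ (2014)

The seller now prices $n\ge1$ products, with demand vector
$$D_t=\alpha+Bp_t+\epsilon_t,\qquad\theta=(\alpha,B)\in\Theta\subset\mathbb R^{n+n^2}.$$
We assume that $S(\theta)=-(B+B^\top)/2\succ0$ and that $\varphi(\theta)$ is interior, for all $\theta\in\Theta$. The shocks are i.i.d. with mean zero, covariance $\Sigma\succ0$, and finite moments of all orders. The case $n=1$ is the model of FDJQ. Here
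$$s(\theta)=\sqrt{\varphi(\theta)^\top\Sigma\,\varphi(\theta)},\qquad c(\theta)=1,\qquad C^*(\theta)=n\,s(\theta)\,\kappa_n(\rho_0,1).$$

### 3.1 Lower Bound on the Regret

**Theorem 3.** *Suppose that (1) holds and the shocks are Gaussian. Let $\mathcal U\subset\Theta$ be a neighborhood of an interior point $\theta_0$. Every sequence of policies, even one that knows $\Sigma$, satisfies*
$$\liminf\ N^{-1/2}\sup_{\theta\in\mathcal U}\Delta_\theta^\pi\ \ge\ n\,s(\theta_0)\,\kappa_n(\rho_0,1).$$

### 3.2 A Learning Algorithm That Attains the Constant

We use the policy of Section 2.2 with $n+1$ affinely independent exploration prices and the probe of Appendix B.2. We set $\hat s^2=\hat p^\top\hat\Sigma\hat p$, where $\hat\Sigma$ is the sample covariance of the pilot demands at the first exploration price. The policy needs no knowledge of the shock distribution.

**Theorem 4.** *Suppose that (1) holds. For any shock distribution as above, if $\varepsilon\to0$ sufficiently slowly, then*
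$$\limsup\ \sup_{\theta\in\Theta}\Big(N^{-1/2}\Delta^{\hat\pi}_\theta-n\,s(\theta)\,\kappa_n(\rho_0,1)\Big)\le0.$$

## 4 Discounting over the Horizon and the Timing of Exploration

Let $\phi(t)=1+(\tfrac65-\tfrac34t)e^{-t/4}$, and define
$$\underline\kappa=\int_0^6e^{-t}\sqrt{\frac{t(7-t)\phi(t)}6}\,dt\approx0.927,\qquad\overline\kappa=\tfrac35\Gamma(\tfrac43)+\tfrac5{12}\Gamma(\tfrac53)+\tfrac{125}{2592}\approx0.960.$$

**Theorem 5.** *For all $n\ge1$, $\rho_0\in[0,1]$, and $c\in(0,1]$:*

(i) $\sqrt\pi/2\le\kappa_n(\rho_0,c)\le1$.

(ii) $\kappa_n(\rho_0,c)=1$ *if and only if* $\rho_0\ge c$.

(iii) $\kappa_n(0,1)\ge\max\{\underline\kappa,\,1-2/\sqrt n\}$ *and* $\kappa_1(0,1)\le\overline\kappa$.

Call a policy *explore-then-commit* if it posts a single price in all periods after some deterministic $T_0=o(N)$. Its exploration may be adaptive. The policy that FDJQ propose for BR has this form.

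**Proposition 1.** *For explore-then-commit policies, Theorems 1 and 3 hold with the constant $n\,s(\theta_0)\sqrt{c(\theta_0)}$. This constant is attained by $\hat\pi$ restricted to strategies with $K=0$.*

Consequently, **explore-then-commit is locally minimax at $\theta$ if and only if $\rho_0\ge c(\theta)$.** In that range, $C^*(\theta)=n\,s(\theta)\sqrt{c(\theta)}$.

FDJQ also ask how to incorporate discounting into the constrained iterated least squares (CILS) policy of KZ. The strategy behind $\overline\kappa$ is of that type. It moves from the average past price toward the estimated optimum by an amount proportional to $t^{-1/3}$, where CILS uses $t^{-1/4}$. By part (iii), its cost in the limit problem is within 4% of optimal.

## 5 Concluding Remarks

We leave three questions open.

- Is there a closed form for $\kappa_n(\rho_0,c)$ when $\rho_0<c$?
- How fast is the convergence in (2)? Our proof gives no rate, and our policy is not tuned for short horizons.
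- What is the constant for one-parameter classes with an uninformative price, such as the class in Theorem 1 of FDJQ? They violate Assumption 1(d).

## Appendix A Proofs of the Results in Section 2

### A.1 Preliminary Results

We write $v=v_n(\rho_0,c)$. It is positive by Theorem 5(i), whose proof uses only Lemma A.1.

Since $N(1-\rho)=1-\rho^T\to q$, we have $\rho^{\lfloor Nt\rfloor}\to e^{-qt}$ locally uniformly. The nonincreasing function $w_N(t)=\rho^{\lfloor Nt\rfloor}\mathbf 1\{Nt<T\}$ has integral 1. It follows that $T/N\to L$ and, by Scheffé's lemma, that $w_N\to w$ in $L^1$.

We first eliminate $h$ from the limit problem. Let $\xi_1,\xi_2,\dots$ be i.i.d. $\mathcal N(0,I_n)$. A *plan* is specified like a strategy, except that $(\mu_k,G_k)$ is a Borel function of $\xi_1,\dots,\xi_{k-1}$. Define
$$\bar\mu(t)=\frac1t\int_0^t\mu,\qquad J(t)=J_0+\int_0^t\Big[G(z)+(\mu(z)-\bar\mu(t))(\mu(z)-\bar\mu(t))^\top\Big]dz.$$
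With $u=\mu-\bar\mu$, differentiation gives $\bar\mu'=u/t$ and $J'=G+uu^\top$. For $J_k=J(t_k)$ and $u_k=\mu_k-\bar\mu(t_{k-1})$, we get
$$J_k=J_{k-1}+\delta_kG_k+\frac{t_{k-1}\delta_k}{t_k}u_ku_k^\top,\tag{A-1}$$
where the last term is absent for $k=1$. Set $m_0=0$ and
$$m_k=m_{k-1}+(J_{k-1}^{-1}-J_k^{-1})^{1/2}\xi_k.\tag{A-2}$$
On stage $k$, put $m(t)=m_{k-1}$ and $V(t)=\mathbb E\operatorname{tr}J_{k-1}^{-1}$. The cost of the plan is
$$c\operatorname{tr}J_0+\int_0^\infty w\,\big(c\,\mathbb E\operatorname{tr}G+\mathbb E|\mu-m|^2+V\big)\,dt.\tag{A-3}$$

**Lemma A.1.** *The infimum of the cost over plans equals $v$, and so does the infimum over regular strategies.*

**Proof.** Consider a strategy. Observing the differences $Y_k-Y_1$ is equivalent to observing, for $k\ge2$,
$$Y_k-\frac1{t_{k-1}}\sum_{j<k}\delta_jY_j=h\cdot u_k+\chi_k.$$
The $\chi_k$ are fixed, mutually orthogonal linear combinations of the $Z_j$. They are therefore independent normals, with variances $t_k/(t_{k-1}\delta_k)$.

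By Gaussian conjugacy and (A-1), the posterior of $h$ after stage $k$ is normal with precision $J_k$. Given the past and the current controls, the increment of its mean $m_k$ is $\mathcal N(0,J_{k-1}^{-1}-J_k^{-1})$. Hence (A-2) holds with $\xi_k$ independent of all controls through stage $k$ and all earlier innovations. If the covariance is singular, we complete $\xi_k$ with auxiliary normals. Conditioning shows that (5) equals (A-3).

The joint law of controls and innovations is unchanged if we draw each control from its conditional law given the earlier controls and innovations, using an independent uniform variable. Conditional on these uniforms, we have a plan. So the cost of a strategy is an average of costs of plans.

Conversely, take a plan. Approximate each $\mu_k$ and $G_k^{1/2}$ in $L^2$ by bounded continuous functions of the innovations, and add a vanishing multiple of $I$ to $G_k$ for $k\le K$. The matrices $J_k$ converge in probability. Since $J_k^{-1}\preceq J_0^{-1}$, dominated convergence shows that $m_k$ converges in $L^2$ and that (A-3) converges.

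For an approximating plan, $J_{k-1}^{-1}-J_k^{-1}$ is invertible. Equation (A-2), applied to the posterior means, then defines i.i.d. standard normal $\xi_k$ as continuous functions of the observations. This implements the plan as a regular strategy with the same cost. ∎

**Lemma A.2.** *Fix $\varepsilon\in(0,1)$. Let $h\sim\mathcal N(0,\varepsilon^{-1}I)$ and $\eta\sim\mathcal N(0,\varepsilon^{-2})$ be independent. An observer sees*
$$dX=G^{1/2}h\,dt+dZ',\qquad dY=(\eta+h\cdot\mu)\,dt+dZ,$$
*where $Z,Z'$ are independent standard Brownian motions. The controls $\mu,G$ are bounded, adapted, possibly randomized, and change only on a deterministic finite grid. If $\tau$ is a stopping time with values in that grid, then*
$$\mathbb E\int_0^\tau e^{-qt}\big(c\operatorname{tr}G+|\mu-h|^2\big)dt\ \ge\ v-2n\varepsilon-\frac n\varepsilon\,\mathbb EW(\tau).$$

**Proof.** We build a strategy with $J_0=\varepsilon I$. Its first stage has length $\varepsilon^2$, with $\mu_1=0$ and $G_1=0$. The cost so far is at most $2n\varepsilon$, and $\eta:=-Y_1$ has the required law.

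Now follow the observer with a delay of $\varepsilon^2$. The observations (4) are the normalized increments of $(X,Y)$ over the grid cells, and the paths inside the cells can be filled in with independent Brownian bridges. Since $w(t+\varepsilon^2)\le e^{-qt}$, this part costs at most the left side.

After $\tau$, set $G=0$ and let $\mu$ be the posterior mean. The posterior covariance is at most $I/\varepsilon$, so this part costs at most $(n/\varepsilon)\mathbb EW(\tau)$. The total cost is at least $v$. ∎

**Lemma A.3.** *Under Assumption 1, $\Psi$ and $c$ are continuous, and $0<c\le1$.*

**Proof.** By the implicit function theorem, $\varphi$ is $C^2$, and
$$\nabla\varphi=(g+\varphi\,\partial_pg)/(2S)\quad\text{at }p=\varphi.\tag{A-4}$$
Write $\ell=(p-\varphi)^2\tilde S(p,\theta)$ and $g(p;\theta)-g(\varphi;\theta)=(p-\varphi)\tilde g(p,\theta)$. Both $\tilde S$ and $\tilde g$ are jointly continuous, and $\tilde S>0$. The constraint in (3) says that $\zeta\perp g(\varphi;\theta)$ and
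$$\|\zeta\|_\theta:=\max_p\frac{|\tilde g\cdot\zeta|}{\sigma\sqrt{\tilde S}}\le1.$$
By Assumption 1(c), $\|\cdot\|_\theta$ is a norm on $g(\varphi;\theta)^\perp$. Thus $\Psi$ is the maximum of the continuous function $\nabla\varphi\cdot\zeta/\|\zeta\|_\theta$ over the unit sphere of a continuously varying hyperplane, so it is continuous. It is positive by (A-4) and Assumption 1(d).

Taking $p=\varphi$ in the norm gives $|\partial_pg\cdot\zeta|\le\sigma\sqrt S$ for feasible $\zeta$. By (A-4), $\Psi\le s/(2\sqrt S)$, which means $c\le1$. ∎

### A.2 Proof of Theorem 1

Quantities without a parameter argument are evaluated at $\theta_0$. Let $p_0=\varphi(\theta_0)$ and $\Lambda=(s/2)^{1/2}N^{-1/4}S^{-1/2}$. We may restrict attention to a subsequence on which $\sup_{\mathcal U}\Delta_\theta^\pi=\mathcal O(\sqrt N)$.

Fix $\varepsilon\in(0,1)$ and $M<L$ with $W(M)\le\varepsilon^2$. Let $T'=\lceil MN\rceil$. For large $N$, we have $T'\le T$, and $\rho^{T'}$ is bounded away from zero.

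Draw $(h,\eta)$ as in Lemma A.2, and let $\mathcal E=\{|h|+|\eta|\le\log N\}$. The probability of $\mathcal E^c$ is smaller than any power of $1/N$. Estimates below are uniform on $\mathcal E$, and $\tilde{\mathcal O}$ hides powers of $\log N$.

**Step 1: A local family of parameters.** Let $\zeta$ be a maximizer in (3), divided by $\Psi$, so that $\nabla\varphi\cdot\zeta=1$. Define
$$y(p)=\sqrt N\Lambda\,g(p)\cdot\zeta/\sigma(p).$$
We have $g(p_0)\cdot\zeta=0$, and (A-4) gives $\partial_pg(p_0)\cdot\zeta=2S/p_0$. These facts and the constraint in (3) yield
$$y(p)=\Lambda^{-1}(p-p_0)\big(1+\mathcal O(|p-p_0|)\big),\qquad c\,y(p)^2\le\frac{2\sqrt N}s\,\ell(p).\tag{A-5}$$
Choose $\zeta'$ with $g(p_0)\cdot\zeta'=\sigma(p_0)$, and put
$$\theta=\theta_0+\Lambda h\zeta+\Big(\frac\eta{\sqrt N}-\frac{(\Lambda h)^2\,\zeta^\top\nabla_\theta^2d(p_0)\zeta}{2\sigma(p_0)}\Big)\zeta'.$$
On $\mathcal E$, we have $\theta\in\mathcal U$ for large $N$, and $\varphi(\theta)=p_0+\Lambda h+\tilde{\mathcal O}(N^{-1/2})$. The last correction cancels the second-order Taylor term of $d$ at $p_0$. Therefore
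$$d(p;\theta)=d(p)+\sigma(p)\frac{\eta+hy(p)}{\sqrt N}+\tilde{\mathcal O}\big(N^{-1/2}|p-p_0|+N^{-3/4}\big).\tag{A-6}$$

Call $p$ *near* if $|p-p_0|\le N^{-1/8}$, and *far* otherwise. Let $f(p)=(y(p)-h)^2$ for near prices and $f(p)=c\,y(p)^2+h^2$ for far prices. We claim that, uniformly in $p$,
$$\frac{2\sqrt N}s\,\ell(p;\theta)\ge(1-o(1))f(p)-o(1).\tag{A-7}$$
For near $p$, this holds because $\tilde S(p,\theta)=S+o(1)$ and $\Lambda^{-1}(p-\varphi(\theta))=(1+o(1))(y-h)+o(1)$. For far $p$, we have $\ell(p;\theta)=(1+o(1))\ell(p)$, and $\sqrt N\ell(p)=\Omega(N^{1/4})$ dominates $h^2$. The claim then follows from (A-5).

Each far price loses $\Omega(N^{-1/4})$. Under every such $\theta$, the expected number of far prices in the first $T'$ periods is thus $\mathcal O(N^{3/4})$.

**Step 2: Truncation.** Since $y^2\le2f/c+2h^2$, inequality (A-7) shows that $\mathbb E[N^{-1}\sum_{i\le T'}y(p_i)^2;\mathcal E]$ is bounded in $N$. For a constant $\bar y$, let $i^*$ be the largest $i\le T'$ with $N^{-1}\sum_{j\le i}y(p_j)^2\le\bar y$. By Markov's inequality, we can fix $\bar y$ so that $\mathbb P(i^*<T',\mathcal E)\le\varepsilon^2$. Put
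$$F=\frac1N\sum_{i\le i^*}\rho^{i-1}f(p_i).$$
On $\mathcal E$, we have $F=\mathcal O(\log^2N)$. By (A-7),
$$\frac2{s\sqrt N}\sup_{\mathcal U}\Delta_\theta^\pi\ge\mathbb E[F;\mathcal E]-o(1).\tag{A-8}$$

**Step 3: Simulating the customers.** The observer of Lemma A.2 runs $\pi$ on simulated purchases. Period $i$ starts at time $\tau_{i-1}$, with $\tau_0=0$. Write $d,\sigma,y$ for the values at $p_i$.

- If $p_i$ is near, she sets $(\mu,G)=(y,0)$ and watches $Y$.
- If $p_i$ is far, she sets $(\mu,G)=(0,y^2)$ and watches $\operatorname{sgn}(y)X$, where $\operatorname{sgn}(0)=1$.

In both cases her running cost is $f(p_i)$. After time is multiplied by $N$ and space by $\sqrt N$, the watched increment is a Brownian motion with drift $b=(\eta+hy)/\sqrt N$ or $b=hy/\sqrt N$, respectively.

She waits until this motion leaves $(-d/\sigma,(1-d)/\sigma)$, and records a purchase if it leaves at the top. The next multiple of $N^{-2}$ in her own time is $\tau_i$. Given $(h,\eta)$ and the past, the purchase probability is
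$$\frac{1-e^{-2bd/\sigma}}{1-e^{-2b/\sigma}}=d+\sigma b+\mathcal O(b^2).$$
By (A-6), this differs from $d(p_i;\theta)$ by $\tilde{\mathcal O}(N^{-5/8})$ at near prices and by $\tilde{\mathcal O}(N^{-1/2})$ at far prices.

Let $\tilde{\mathbb P}$ denote the simulated law, and fix $(h,\eta)\in\mathcal E$. By the chain rule, the Kullback–Leibler divergence of the true $T'$-period history from the simulated one is
$$\tilde{\mathcal O}\big(N\cdot N^{-5/4}+N^{3/4}\cdot N^{-1}\big)=\tilde{\mathcal O}(N^{-1/4}).$$
Pinsker's inequality bounds the total variation distance by $\tilde{\mathcal O}(N^{-1/8})$. Hence
$$\tilde{\mathbb E}[F;\mathcal E]=\mathbb E[F;\mathcal E]+o(1),\qquad\tilde{\mathbb P}(i^*<T')\le\varepsilon^2+o(1).\tag{A-9}$$

**Step 4: Comparing the clocks.** Without drift, the mean exit time is $d(1-d)/\sigma^2=1$. With a small drift $b$, it is $1+\mathcal O(|b|)$, and the second moment is bounded. On $\mathcal E$, the increment $\tau_i-\tau_{i-1}$ therefore has conditional mean $N^{-1}(1+\tilde{\mathcal O}(N^{-1/4}))$ and second moment $\mathcal O(N^{-2})$. By Doob's inequality, $\max_{i\le T'}|\tau_i-i/N|\le N^{-1/8}$ with probability tending to 1.

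Let $\tau$ be the earliest of the following times: $\tau_{i^*}$, the first $\tau_i$ with $|\tau_i-i/N|>N^{-1/8}$, and the first grid point after $M+1$. This is a stopping time because $p_{i+1}$ is chosen at $\tau_i$. By (A-9), $\tilde{\mathbb E}W(\tau)\le2\varepsilon^2+o(1)$.

Every period $i$ that starts before $\tau$ satisfies $i\le i^*$ and $e^{-q\tau_{i-1}}\le(1+o(1))\rho^{i-1}$. Conditioning at the start of each period, we bound the contribution of $\mathcal E$ to the left side of Lemma A.2 by $(1+o(1))\tilde{\mathbb E}[F;\mathcal E]$. The contribution of $\mathcal E^c$ is $o(1)$, because $f=\mathcal O(\sqrt N+h^2)$ and $\tau$ is bounded.

Lemma A.2 now gives $\tilde{\mathbb E}[F;\mathcal E]\ge v-4\varepsilon-o(1)$. Combine this with (A-8) and (A-9), and let $\varepsilon\to0$. ∎

### A.3 Proof of Theorem 2

Call the pilot *good* if $|\hat\theta-\theta|+|\hat s-s(\theta)|\le N^{-1/7}$. The map in Assumption 1(c) has a Lipschitz inverse, by compactness. The 42nd central moment of an average of $N^{1/3}$ observations is $\mathcal O(N^{-7})$. By Markov's inequality, the pilot is bad with probability $\mathcal O(1/N)$, uniformly in $\theta$. Bad pilots thus contribute $\mathcal O(1)$ to the regret. The pilot itself costs $\mathcal O(N^{1/3})$.

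**Lemma A.4.** *For each $\varepsilon>0$, there is a subroutine $\mathrm{Probe}$ with the following properties. Let the true parameters $\theta_N$ converge to $\theta$, fix any good pilot outcomes, and let $A_N\to A\succ0$. Then:*

(a) *$\mathrm{Probe}(A_N)$ takes $\mathcal O(N^{2/3})$ periods.*

(b) *Its undiscounted regret is at most $\tfrac12s(\theta)\sqrt N\,\big((1+\varepsilon)c(\theta)\operatorname{tr}A+o(1)\big)$.*

(c) *Its output satisfies $\hat\Lambda^{-1}(\check p-\varphi(\theta_N))\Rightarrow\mathcal N(0,A^{-1})$, with bounded fourth moments.*

**Proof.** *Choice of test prices.* Fix $\theta'\in\Theta$, and evaluate all functions there. Consider the seminorm
$$\|x\|=\inf\Big\{\sum_i|a_i|\sigma(p_i)\sqrt{\ell(p_i)}:\ x=\sum_ia_ig(p_i)\Big\},$$
where the sums are finite. It is finite by Assumption 1(c). By the Hahn–Banach theorem, some $\zeta$ satisfies $\zeta\cdot\nabla\varphi=\|\nabla\varphi\|$ and $|\zeta\cdot x|\le\|x\|$ for all $x$. This $\zeta$ is feasible in (3), so $\|\nabla\varphi\|\le\Psi$.

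Take a nearly optimal representation of $\nabla\varphi$, and separate the term at the optimal price. Give each other price with $a_i\ne0$ the weight $\omega_i=|a_i|\sigma(p_i)/\sqrt{\ell(p_i)}$. Append the exploration prices with zero coefficients and small positive weights. We obtain
$$\nabla\varphi=a_0g(\varphi)+\sum_{i\ge1}a_ig(p_i),\qquad\mathcal V\sum_{i\ge1}\omega_i\ell(p_i)<(1+\varepsilon)\Psi^2,\qquad\mathcal V:=\sum_{i\ge1}\frac{a_i^2\sigma^2(p_i)}{\omega_i}.\tag{A-10}$$
The gradients at the exploration prices span the parameter space. So, with $p_i$ and $\omega_i$ fixed, the coefficients extend continuously to a compact neighborhood of $\theta'$ on which (A-10) holds. Assumption 1(d) ensures $\mathcal V>0$. Cover $\Theta$ by finitely many such neighborhoods.

*The subroutine.* Use the first neighborhood that contains $\hat\theta$, and evaluate (A-10) at $\hat\theta$. Post $p_0=\hat p$ for $\lceil N^{2/3}\rceil$ periods. Post each $p_i$, $i\ge1$, for $\lceil\omega_i\mathcal VA_N/\hat\Lambda^2\rceil$ periods. With $\bar D_i$ the average demands, return
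$$\check p=\hat p+\sum_{i\ge0}a_i\big(\bar D_i-d(p_i;\hat\theta)\big).$$

Part (a) is immediate. The periods at $\hat p$ cost $\mathcal O(N^{2/3-2/7})=o(\sqrt N)$. The others cost at most $(1+\varepsilon+o(1))\Psi^2A/\hat\Lambda^2$, which gives (b) by (3).

By Taylor's theorem, $\mathbb E\check p=\varphi(\theta_N)+\mathcal O(N^{-2/7})$. This bias and the $\mathcal O(N^{-1/3})$ noise in $\bar D_0$ are both $o(N^{-1/4})$. The remaining noise has variance $(1+o(1))\hat\Lambda^2/A$. Lyapunov's central limit theorem and the fourth-moment bound for independent sums give (c). ∎

**Proof of Theorem 2.** We write the argument for general $n$. Fix $\varepsilon$, take any subsequence of true parameters $\theta_N\to\theta$, and condition on arbitrary good pilot outcomes. Along a further subsequence, the selected strategy is fixed. By continuity, its cost at $c(\theta)$ is at most $(1+\varepsilon)v$.

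Let $h_N=\hat\Lambda^{-1}(\varphi(\theta_N)-p^\circ)$. The projection that defines $p^\circ$ is inactive with probability tending to 1, and it never increases the Euclidean error. By Lemma A.4, $h_N\Rightarrow\mathcal N(0,J_0^{-1})$ with bounded fourth moments.

The $\mu_k$ are bounded, so all stage prices are feasible for large $N$. Uniformly for bounded $h_N$,
$$\frac{2\sqrt N}{\hat s}\,\ell(p^\circ+\hat\Lambda\mu_k;\theta_N)=|\mu_k-h_N|^2+o(1).\tag{A-11}$$
The left side is always $\mathcal O(1+|h_N|^2)$. From (A-11),
$$Y_k=\eta_N+h_N\cdot\mu_k+\delta_k^{-1/2}Z_{k,N}+o_P(1),$$
where $\eta_N=\sqrt N\,r(\varphi(\theta_N);\theta_N)/\hat s-|h_N|^2/2$ does not depend on $k$. Given the past, the normalized revenue noise $Z_{k,N}$ is asymptotically standard normal, by Lyapunov's theorem. Lemma A.4 gives the corresponding statement for $X_k-(\delta_kG_k)^{1/2}h_N$.

These conditional limits hold uniformly when $h_N$ and the earlier observations range over compact sets. The controls are continuous, and $\eta_N$ cancels from $Y_k-Y_1$. By induction on $k$, the vector $(h_N,(\mu_k,G_k)_k)$ converges in law to its counterpart in the limit problem. By uniform integrability, the expectations in (A-11) converge too.

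The pilot and the probes take $o(N)$ periods. So the periods at the $k$th stage price have total weight $N(\int_{t_{k-1}}^{t_k}w+o(1))$. The probe of stage $k$ comes after period $Nt_k$, so its discount weight is at most
$$w_N(t_k)\le\delta_k^{-1}\int_{t_{k-1}}^{t_k}w+o(1).$$
Summing over the phases, the limit superior of the regret divided by $s(\theta)\sqrt N/2$ is at most $(1+\varepsilon)$ times (5). The regret is therefore at most $((1+\varepsilon)^2C^*(\theta)+o(1))\sqrt N$.

The parameters and pilot outcomes were arbitrary, and $C^*$ is continuous, so the bound is uniform on $\Theta$. A diagonal choice of $\varepsilon\to0$ completes the proof. ∎

## Appendix B Proofs of the Results in Section 3

### B.1 Proof of Theorem 3

Define $p_0,\Lambda,\varepsilon,M,T',h,\eta$, and $\mathcal E$ as in Appendix A.2, and put $y(p)=\Lambda^{-1}(p-p_0)$. Let $\theta$ be the parameter of the affine demand function
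$$d(p;\theta)=d(p;\theta_0)+\frac{\eta+h\cdot y(p)}{\sqrt N}\,\frac{\Sigma p_0}s.\tag{B-1}$$
On $\mathcal E$, we have $|\theta-\theta_0|=\tilde{\mathcal O}(N^{-1/4})$. Since $sN^{-1/2}\Lambda^{-1}=2S\Lambda$,
$$\nabla_pr(p_0;\theta)=2S\Lambda h+\tilde{\mathcal O}(N^{-1/2}).$$
Hence $y(\varphi(\theta))=h+o(1)$, and, uniformly in $p$,
$$\frac{2\sqrt N}s\,\ell(p;\theta)\ge(1-o(1))|y(p)-h|^2-o(1).\tag{B-2}$$

The observer of Lemma A.2 can simulate this market exactly. On $((i-1)/N,i/N]$, she uses $\mu=y(p_i)$ and $G=0$. With the unit vector $a=\Sigma^{1/2}p_0/s$ and independent $\tilde Z_i\sim\mathcal N(0,I)$, she reports
$$D_i=d(p_i;\theta_0)+\Sigma^{1/2}\Big[a\sqrt N\Big(Y\big(\tfrac iN\big)-Y\big(\tfrac{i-1}N\big)\Big)+(I-aa^\top)\tilde Z_i\Big].$$
Given $(h,\eta)$ and the past, this vector is Gaussian with mean (B-1) and covariance $\Sigma$. Lemma A.2, with $c=1$ and $\tau=T'/N$, gives
$$\mathbb E\,\frac1N\sum_{i\le T'}\rho^{i-1}|y(p_i)-h|^2\ge v-3n\varepsilon-o(1).$$
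The event $\mathcal E^c$ contributes $o(1)$, because $|y|^2=\mathcal O(\sqrt N)$. Apply (B-2) and let $\varepsilon\to0$. ∎

### B.2 Proof of Theorem 4

The pilot bound of Appendix A.3 holds because the shocks have all moments. The rest of that proof applies once we establish Lemma A.4 with $c=1$.

Write $A_N=\sum_i\lambda_ie_ie_i^\top$ with orthonormal $e_i$. Let $f_i=\gamma\hat S^{-1/2}e_i$, where the constant $\gamma>0$ is small enough that $\hat p+f_i$ is always feasible. Post $\hat p$ for $\lceil N^{2/3}\rceil$ periods. Post each $\hat p+f_i$ for $M_i=\lceil\hat s\lambda_i\sqrt N/(2\gamma^2)\rceil$ periods.

Let $\bar D_0,\dots,\bar D_n$ be the average demands. Define $\hat b$ by $\hat b\cdot f_i=\hat p\cdot(\bar D_i-\bar D_0)$ for $i=1,\dots,n$, and return
$$\check p=\hat p+(2\hat S)^{-1}(\bar D_0+\hat b).$$

Part (a) is immediate. The regret is $(\gamma^2+o(1))\sum_iM_i+o(\sqrt N)$, which gives (b).

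For (c), note that $\mathbb E(\bar D_0+\hat b)=\alpha+(B+B^\top)\hat p=2S(\theta_N)(\varphi(\theta_N)-\hat p)$. So the bias of $\check p$ is $\mathcal O(N^{-2/7})$. The noise in $\bar D_0$ is again negligible. The remaining noise in $e_i^\top\hat\Lambda^{-1}\check p$ is
$$\frac{N^{1/4}}{\gamma\sqrt{2\hat s}}\ \hat p\cdot(\bar D_i-\mathbb E\bar D_i).$$
These variables are independent and asymptotically normal, with variances $(1+o(1))/\lambda_i$ and bounded fourth moments. ∎

## Appendix C Proofs of the Results in Section 4

### C.1 Proof of Theorem 5

By Lemma A.1, we may work with plans. Define the cumulative undiscounted cost
$$R(t)=c\operatorname{tr}J_0+\int_0^t\big(c\,\mathbb E\operatorname{tr}G+\mathbb E|\mu-m|^2+V\big).$$
The cost (A-3) equals $\int R\,d\nu$, where $\nu$ is the probability measure with $\nu((t,\infty))=w(t)$. Put
$$x=m-\bar\mu,\qquad H=\mathbb E\operatorname{tr}J(t),\qquad Q=V+\mathbb E|x|^2.$$
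By (A-2), the jumps of $V$ and $\mathbb E|x|^2$ cancel, so $Q$ is continuous. Within stages,
$$H'=\mathbb E\operatorname{tr}G+\mathbb E|u|^2,\qquad Q'=-\frac2t\,\mathbb E[x\cdot u].\tag{C-1}$$
Since $u-x=\mu-m$, it follows that $(H+tQ)'=\mathbb E\operatorname{tr}G+\mathbb E|\mu-m|^2+V$. Therefore
$$R(t)\ge c\,(H+tQ)+(1-c)\int_0^tV,\quad\text{with equality if }c=1.\tag{C-2}$$
The function $V$ is nonincreasing. Since $J(t)\succeq J_{k-1}$ on stage $k$, the Cauchy–Schwarz inequality gives $HV\ge n^2$.

**Part (i).** The plan with $K=0$, $J_0=c^{-1/2}I$, and $\mu=0$ costs $2n\sqrt c$. Hence $\kappa_n\le1$.

By (C-2), $R\ge cH+tV\ge2n\sqrt{ct}$. Thus
$$\kappa_n\ge\int\sqrt t\,d\nu=\int_0^{\sqrt L}e^{-qz^2}dz.$$
The square of the last integral is an integral over $[0,\sqrt L]^2$. Restricting it to the quarter disc gives at least $\frac\pi4\int_0^Le^{-qt}dt=\frac\pi4$.

**Part (ii), the case $\rho_0\ge c$.** By (C-2), the cost is at least $c\int H\,d\nu+\int V\,d\nu'$, where
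$$\nu'(dt)=ct\,\nu(dt)+(1-c)w(t)\,dt.$$
This is a probability measure with $\nu'((t,\infty))=W(t)+ct\,w(t)$. Here $L<\infty$, and $e^{-qz}\ge\rho_0$ on $[0,L]$. So for $t<L$,
$$\frac{W(t)}{w(t)}=1-\int_{L-t}^Le^{-qz}dz\le1-\rho_0t\le1-ct.$$
Hence $\nu'$ is stochastically smaller than $\nu$. Since $V$ is nonincreasing, the cost is at least $\int(cH+V)\,d\nu\ge2n\sqrt c$.

**Part (ii), the case $\rho_0<c$.** It suffices to treat $n=1$, using the plan from part (i) in any other coordinates. Take $0<\tau'<\tau<1$, a small $\varepsilon>0$, and $J_0=c^{-1/2}-\varepsilon$. Use the following four stages.

1. On $(0,\tau']$, set $\mu=G=0$.
2. On $(\tau',\tau]$, set $\mu=0$ and $G=\varepsilon/(\tau-\tau')$.
3. On $(\tau,\sqrt\tau]$, set $\mu=m_2$ and $G=0$.
4. Afterward, set $\mu=m_3$.

Then $J_2=c^{-1/2}$, and $m_2$ is centered normal with variance $c\varepsilon+\mathcal O(\varepsilon^2)$. By (A-1), $J_3=J_2+\tau(1-\sqrt\tau)m_2^2$. As $\tau'\uparrow\tau$, the cost tends to
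$$2\sqrt c+c\varepsilon\Big[w(\tau)-1+\int_0^\tau w-c\,\tau(1-\sqrt\tau)\,W(\sqrt\tau)\Big]+\mathcal O(\varepsilon^2).$$
As $\tau\to0$, the bracket equals $\tau(\rho_0-c+o(1))$. Fixing a small $\tau$ and then a small $\varepsilon$ gives a cost below $2\sqrt c$.

**Part (iii), the bound $\underline\kappa$.** Now $c=1$ and $w(t)=e^{-t}$, so $R=H+tQ$. Let
$$f_1(t)=\tfrac16te^{-t},\qquad f_2(t)=\tfrac35t^2e^{-5t/4}.$$
Then $f_1'+e^{-t}=e^{-t}(7-t)/6$ and $f_2'+te^{-t}=te^{-t}\phi$.

For $z=t/4\in[0,3/2]$, the fourth-order Taylor bounds on $e^{\pm z}$ give
$$e^z\phi-\tfrac{11}5e^{-z}=e^z+\tfrac65-3z-\tfrac{11}5e^{-z}\ge\tfrac z5-\tfrac{3z^2}5+\tfrac{8z^3}{15}-\tfrac{z^4}{20}\ge\tfrac z{20}(2-3z)^2\ge0.$$
So $\phi\ge\frac{11}5e^{-t/2}$ on $[0,6]$. On that interval,
$$\frac{f_2^2}{t^2f_1}=\tfrac{54}{25}\,te^{-3t/2}\le te^{-t}\phi.$$
Completing the square in (C-1) now gives $f_1H'+f_2Q'\ge-te^{-t}\phi\,\mathbb E|x|^2$. Consequently,
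$$e^{-t}R+(f_1H+f_2Q)'\ \ge\ e^{-t}\Big(\frac{7-t}6H+t\phi V\Big)\ \ge\ 2ne^{-t}\sqrt{\frac{t(7-t)\phi}6}.$$
Integrate over $[0,6]$. The boundary term at 0 vanishes. Since $f_1(6)=e^{-6}$ and $f_2(6)\le6e^{-6}$, the boundary term at 6 is at most $e^{-6}R(6)\le\int_6^\infty e^{-t}R$. The cost is therefore at least $2n\underline\kappa$.

**Part (iii), the bound $1-2/\sqrt n$.** Fix $\delta>0$. Put $U=\int_0^\delta V$ and $P(t)=R(t)-\int_0^tV$. Let $z^+$ denote $z$ rounded up to a multiple of $\delta$.

For fixed $t$, the differences of the vectors $m(z^+)$, $0<z\le t$, span a random subspace of dimension at most $t/\delta$. Let $\Pi$ be the projection onto its orthogonal complement. Then $\Pi m(z^+)$ is constant on $(0,t]$. Since the mean minimizes squared deviation,
$$\operatorname{tr}\Pi J(t)\le\operatorname{tr}J_0+\int_0^t\big(\operatorname{tr}G(z)+|\mu(z)-m(z^+)|^2\big)dz.$$
Orthogonality of martingale increments gives
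$$\mathbb E|\mu(z)-m(z^+)|^2=\mathbb E|\mu(z)-m(z)|^2+V(z)-V(z^+).$$
Also, $\int_0^t(V(z)-V(z^+))\,dz\le\int_0^t(V(z)-V(z+\delta))\,dz\le U$. Hence $\mathbb E\operatorname{tr}\Pi J(t)\le P(t)+U$.

From $(\operatorname{tr}\Pi)^2\le\operatorname{tr}(\Pi J)\operatorname{tr}(J^{-1})$ and Cauchy–Schwarz, we obtain $(P+U)V\ge(n-t/\delta)_+^2$. The cost is
$$\int_0^\infty e^{-t}(P+V)\ge\int_\delta^\infty e^{-t}(P+U+V)\ge2\int_\delta^\infty e^{-t}\Big(n-\frac t\delta\Big)dt\ge2n(1-\delta)-\frac2\delta.$$
Take $\delta=n^{-1/2}$.

**Part (iii), the bound $\overline\kappa$.** Let $n=1$, $\beta=6/5$, and $\gamma=\sqrt{3\beta^3}$. Fix $0<t_1<\tau$. Start with $J_0=\beta t_1^{1/3}$ and $\mu_1=G_1=0$. Choose $t_1<\dots<t_K=\tau$ so that the targets $J_k=\beta t_k^{1/3}$ have a constant decrement $J_{k-1}^{-1}-J_k^{-1}=\varepsilon$ for $k\ge2$.

With $x_k=m_k-\bar\mu(t_k)$, set
$$\mu_k=\bar\mu(t_{k-1})+\operatorname{sgn}(x_{k-1})\,\gamma\varepsilon\,t_k/\delta_k\quad(2\le k\le K),\qquad\mu_{K+1}=m_K.$$
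The last term of (A-1) is then
$$\frac{3\varepsilon^2}{J_{k-1}^{-3}-J_k^{-3}}\le\varepsilon J_{k-1}J_k=J_k-J_{k-1}.$$
So a deterministic $G_k\ge0$ meets the target. Moreover, $x_1=0$ and
$$x_k=x_{k-1}-\gamma\varepsilon\operatorname{sgn}(x_{k-1})+\sqrt\varepsilon\,\xi_k.$$

The variables $a_k=-\gamma\varepsilon+\sqrt\varepsilon\operatorname{sgn}(x_{k-1})\xi_k$ are i.i.d. normal, and $|x_k|=\big||x_{k-1}|+a_k\big|$. Let $\Xi_1=0$ and $\Xi_k=(\Xi_{k-1}+a_k)^+$. By induction, $|x_k|\le\Xi_k+\max_{j\le k}|a_j|$.

We bound $\Xi_k$ by Kingman's argument from queueing theory. It has the law of the running maximum of the partial sums of the $a_j$, and $\exp(2\gamma\sum_ja_j)$ is a martingale. Hence $\mathbb P(\Xi_k>z)\le e^{-2\gamma z}$ and $\mathbb E\Xi_k^2\le1/(2\gamma^2)$.

Since $K=\mathcal O(1/\varepsilon)$, we also have $\mathbb E\max_ja_j^2\le(\sum_j\mathbb Ea_j^4)^{1/2}\to0$. Thus $\mathbb Ex_k^2\le1/(6\beta^3)+o(1)$, uniformly in $k$, as $\varepsilon\to0$. By (C-2),
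$$R(t)\le\beta t^{1/3}+\frac{t^{2/3}}\beta+\frac t{6\beta^3}+o(1)$$
at the grid points in $[t_1,\tau]$. The bound extends to the whole interval, because $R$ is linear on each stage and the bound is concave.

Before $t_1$, we have $R\le R(t_1)$. After $\tau$, we have $R'=1/J_K$. Let $\varepsilon\to0$, and then $t_1\to0$ and $\tau\to\infty$. Integrating against $e^{-t}$ gives
$$v_1(0,1)\le\beta\,\Gamma(4/3)+\frac{\Gamma(5/3)}\beta+\frac1{6\beta^3}=2\overline\kappa.\qquad∎$$

### C.2 Proof of Proposition 1

Attainment follows from the proof of Theorem 2, applied to strategies with $K=0$, $J_0=c^{-1/2}I$, and $\mu_1=0$.

For the lower bound, take $\theta=\theta_0+\Lambda h\zeta$ in BR, and take (B-1) with $\eta=0$ in KZ. Give $h$ a smooth, compactly supported density whose Fisher information $\mathcal I_0$ has trace at most $\varepsilon$. We use the van Trees inequality (Gill and Levit 1995) in the following form: if the data have Fisher information $\mathcal I(h)$, then every estimator $\hat h$ satisfies
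$$\mathbb E|\hat h-h|^2\ge\frac{n^2}{\operatorname{tr}\mathcal I_0+\mathbb E\operatorname{tr}\mathcal I(h)}.$$

In both models, the information from one period at price $p$ has trace at most $(1+o(1))(|y(p)|+\mathcal O(1))^2/N$. We also have $c|y(p)|^2\le2\sqrt N\ell(p;\theta_0)/s$. Since $|\varphi(\theta)-p_0|=\mathcal O(N^{-1/4})$, this trace is at most
$$\frac{1+\varepsilon}c\cdot\frac{2\,\ell(p;\theta)}{s\sqrt N}+\mathcal O(1/N).$$
Let $z$ be the Bayes regret of the first $T_0$ periods, divided by $s\sqrt N/2$. Because $\rho^{T_0}\to1$ and $T_0=o(N)$, these periods have $\mathbb E\operatorname{tr}\mathcal I\le(1+2\varepsilon)z/c+\varepsilon$ for large $N$.

Let $p$ be the committed price. Let $\hat h$ be the projection of $\Lambda^{-1}(p-p_0)$ onto a fixed ball that contains the support of $h$. Then $2\sqrt N\ell(p;\theta)/s\ge|\hat h-h|^2-o(1)$, and the remaining periods have total weight $N(1-o(1))$. The Bayes regret divided by $s\sqrt N/2$ is therefore at least
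$$\inf_{z\ge0}\Big\{z+\frac{n^2}{(1+2\varepsilon)z/c+2\varepsilon}\Big\}-o(1).$$
As $\varepsilon\to0$, the infimum tends to $2n\sqrt c$. ∎
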